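# A Short Proof of Strong Convergence for an Inertial Popov Method for Strongly Pseudomonotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yordsorn and ur Rehman introduced an inertial Popov method for solvable equilibrium problems in a real Hilbert space whose bifunction is strongly pseudomonotone, of Lipschitz type, and convex and subdifferentiable in its second variable. They proved strong convergence for non-increasing, vanishing, non-summable stepsizes and non-decreasing inertial parameters in $[0,\alpha]$, where $\alpha<1/6$. We give a short, self-contained proof of their theorem: a single energy dominates the squared error, up to a constant, and eventually contracts at every step. The proof also gives an error estimate and does not use monotonicity of the stepsizes.

**MSC:** 47J25; 65K15; 90C33

**Keywords:** equilibrium problem; strongly pseudomonotone bifunction; Popov's method; inertial method; strong convergence

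## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathbb H$, and let $f:\mathbb H\times\mathbb H\to\mathbb R$. The equilibrium problem [1] is to

$$\text{find }\xi^*\in C\text{ such that } f(\xi^*,v)\ge 0\quad\forall v\in C. \tag{1.1}$$

Its solution set is denoted by $EP(f,C)$. The bifunction $f$ is

1. *strongly pseudomonotone* on $C$, with modulus $\gamma>0$, if
$$f(u,v)\ge0\ \Longrightarrow\ f(v,u)\le-\gamma\|u-v\|^2\quad\forall u,v\in C;$$
2. *of Lipschitz type* on $C$, with constants $L_1,L_2\ge0$, if
$$f(u,v)+f(v,w)-f(u,w)\ge-L_1\|u-v\|^2-L_2\|v-w\|^2\quad\forall u,v,w\in C.$$

Popov [2] modified the extragradient method so that each operator value is used twice, and Lyashko and Semenov [3] extended his scheme to (1.1). For strongly pseudomonotone problems, vanishing non-summable stepsizes make it unnecessary to know the constants of the problem. See Khanh and Vuong [4] for variational inequalities and Hieu [5, 6] for equilibrium problems.

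Yordsorn and ur Rehman [7] combined such stepsizes with an inertial Popov scheme, Algorithm 1 below. Their Theorem 3.6 gives strong convergence under Assumption 2.2, for non-decreasing inertial parameters in $[0,\alpha]$ with $\alpha<1/6$. Their proof shows that an auxiliary sequence decreases, bounds the iterates by a recursion, and establishes the summability of several series. A lemma of Alvarez and Attouch [8] then shows that the error has a limit, and a further summation with a lower-limit argument identifies that limit as zero. Hieu [6, Theorem 4.1] follows the same plan for a method with one proximal step. We know of no other proof of the theorem of [7].

This paper replaces that chain of arguments by one inequality,

$$E_{n+1}\le(1-\gamma\lambda_n)E_n\quad\text{for all large } n,$$

where $\lambda_n$ is the stepsize and $E_n$ dominates a fixed multiple of the squared error. Two observations make the calculation short. First, the errors caused by inertia and by Popov's reuse of the previous point are controlled by the same quantity, the sum of the squares of two successive half-steps. Second, the extrapolated point enters the proximal inequality only through an affine function, so its contribution can be read off directly.

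Several ingredients come from earlier work. The pairing of the two proximal inequalities is the usual one for Popov's method [3, 7]. The form of the energy goes back to Alvarez and Attouch [8], and bounding such an energy from below by the triangle inequality is a familiar device. The closest argument is that of Maulén, Fierro and Peypouquet [9, Proposition 8 and Theorem 9], who contract an energy of this kind for inertial iterations of quasi-contractive operators. Their result does not apply directly here, because the step also depends on a second sequence carried over from the previous iteration. Our proof invokes no result of these papers.

Section 2 contains the one auxiliary inequality and the assumptions. Section 3 proves the theorem, and Section 4 evaluates the error estimate for some stepsizes.

## 2. Preliminaries

We use the elementary bound

$$\|x+y\|^2\le2\|x\|^2+2\|y\|^2 \tag{2.1}$$

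and the standard three-point inequality, whose proof we include.

**Lemma 2.1.** *Let $g:C\to\mathbb R$ be convex, $\lambda>0$ and $z\in\mathbb H$. If $x$ minimizes $\lambda g+\frac12\|z-\cdot\|^2$ over $C$, then*

$$2\lambda\,[g(x)-g(y)]\le\|z-y\|^2-\|z-x\|^2-\|x-y\|^2\quad\forall y\in C.$$

*Proof.* Put $\varphi=2\lambda g+\|z-\cdot\|^2$. For $0<t<1$,

$$\varphi(x)\le\varphi\big((1-t)x+ty\big)\le(1-t)\varphi(x)+t\varphi(y)-t(1-t)\|x-y\|^2.$$

Subtract $\varphi(x)$, divide by $t$, and let $t\downarrow0$. ∎

The hypotheses on $f$ are those of [7].

**Assumption 2.2.**

- (P1) $f(u,u)=0$ for all $u\in C$, and $EP(f,C)\ne\emptyset$.
- (P2) $f$ is strongly pseudomonotone on $C$ with modulus $\gamma$.
- (P3) $f$ is of Lipschitz type on $C$ with constants $L_1,L_2$.
- (P4) For each $u\in\mathbb H$, the function $f(u,\cdot)$ is convex and subdifferentiable on $\mathbb H$.

## 3. Main Results

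**Algorithm 1** ([7]). Choose $u_{-1},u_0,v_0\in C$, stepsizes $\lambda_n>0$, and a non-decreasing sequence $\{\alpha_n\}$ with $0\le\alpha_n\le\alpha<\frac16$. For $n\ge0$, compute

$$
\begin{aligned}
\xi_n&=u_n+\alpha_n(u_n-u_{n-1}),\\
u_{n+1}&=\operatorname*{arg\,min}_{y\in C}\Big\{\lambda_nf(v_n,y)+\tfrac12\|\xi_n-y\|^2\Big\},\\
v_{n+1}&=\operatorname*{arg\,min}_{y\in C}\Big\{\lambda_{n+1}f(v_n,y)+\tfrac12\|u_{n+1}-y\|^2\Big\}.
\end{aligned}
$$

By (P4), both objectives are lower semicontinuous and strongly convex, so the iterates are well defined. In [7] the iteration stops if $u_{n+1}=v_n=\xi_n$. In that case Lemma 2.1 with $x=z=v_n$, together with (P1), shows that $v_n$ solves (1.1). We let the iteration run indefinitely.

Fix $\xi^*\in EP(f,C)$. Put $a_n=\|u_n-\xi^*\|^2$ and, for $n\ge1$,

$$b_n=\|u_n-v_{n-1}\|^2+\|v_{n-1}-u_{n-1}\|^2,\qquad E_n=a_n-\alpha_na_{n-1}+\tfrac23b_n.$$

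Set $\delta=\frac13-2\alpha>0$ and $M=2\gamma+4L_1+2L_2$. By (2.1),

$$\|u_n-u_{n-1}\|^2\le2b_n,\qquad \|v_n-v_{n-1}\|^2\le2(b_n+b_{n+1}),\qquad a_n\le2\|v_n-\xi^*\|^2+2b_{n+1}. \tag{3.1}$$

The first of these bounds and (2.1) give $a_{n-1}\le2a_n+4b_n$. Hence $E_n\ge(1-2\alpha)a_n+2\delta b_n$, and so

$$2\delta(a_n+b_n)\le E_n\le a_n+b_n. \tag{3.2}$$

**Lemma 3.1.** *Under Assumption 2.2, if $n\ge1$ and $M\lambda_n\le\delta$, then $E_{n+1}\le(1-\gamma\lambda_n)E_n$.*

*Proof.* Let $h(z)=\|z-\xi^*\|^2-\|z-u_{n+1}\|^2$. Apply Lemma 2.1 to the minimizer $u_{n+1}$ with $y=\xi^*$, and to the minimizer $v_n$ with $y=u_{n+1}$:

$$
\begin{aligned}
2\lambda_n[f(v_n,u_{n+1})-f(v_n,\xi^*)]&\le h(\xi_n)-a_{n+1},\\
2\lambda_n[f(v_{n-1},v_n)-f(v_{n-1},u_{n+1})]&\le\|u_{n+1}-u_n\|^2-b_{n+1}.
\end{aligned}
$$

Since $f(\xi^*,v_n)\ge0$, conditions (P2) and (P3), followed by (3.1), show that the sum of the left sides is at least

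$$2\lambda_n\big[\gamma\|v_n-\xi^*\|^2-L_1\|v_n-v_{n-1}\|^2-L_2b_{n+1}\big]\ \ge\ \gamma\lambda_n(a_n+b_n)-M\lambda_n(b_n+b_{n+1}).$$

The function $h$ is affine, so $h(\xi_n)=h(u_n)+\alpha_n[h(u_n)-h(u_{n-1})]$. The sum of the right sides therefore equals

$$
\begin{aligned}
&a_n-a_{n+1}-b_{n+1}+\alpha_n(a_n-a_{n-1})+\alpha_n\big(\|u_{n+1}-u_{n-1}\|^2-\|u_{n+1}-u_n\|^2\big)\\
&\qquad\le a_n-a_{n+1}-b_{n+1}+\alpha_{n+1}a_n-\alpha_na_{n-1}+\alpha(2b_{n+1}+4b_n)\\
&\qquad=E_n-E_{n+1}-2\delta b_n-\delta b_{n+1}.
\end{aligned}
$$

Here we used $\alpha_n\le\alpha_{n+1}\le\alpha$ and, from (2.1) and (3.1),

$$\|u_{n+1}-u_{n-1}\|^2-\|u_{n+1}-u_n\|^2\le\|u_{n+1}-u_n\|^2+2\|u_n-u_{n-1}\|^2\le2b_{n+1}+4b_n.$$

Comparing the two sums and using $M\lambda_n\le\delta$ and (3.2), we obtain

$$E_n-E_{n+1}\ge\gamma\lambda_n(a_n+b_n)\ge\gamma\lambda_nE_n.\qquad ∎$$

**Theorem 3.2.** *Let Assumption 2.2 hold. In Algorithm 1, let $\{\alpha_n\}$ be non-decreasing with $0\le\alpha_n\le\alpha<\frac16$, and let the positive stepsizes satisfy*

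$$\lim_{n\to\infty}\lambda_n=0,\qquad\sum_{n=0}^\infty\lambda_n=+\infty.$$

*Then $\{u_n\}$, $\{v_n\}$ and $\{\xi_n\}$ converge strongly to the unique solution $\xi^*$ of (1.1). Moreover, if $N\ge1$ is such that $M\lambda_n\le\delta$ for all $n\ge N$, then*

$$\|u_n-\xi^*\|^2+b_n\le\frac{E_N}{2\delta}\exp\Big(-\gamma\sum_{k=N}^{n-1}\lambda_k\Big)\quad\forall n\ge N. \tag{3.3}$$

*Proof.* Such an $N$ exists because $\lambda_n\to0$. Since $E_n\ge0$, Lemma 3.1 gives $E_{n+1}\le e^{-\gamma\lambda_n}E_n$ for $n\ge N$, and (3.3) follows from (3.2). As $\sum\lambda_n=+\infty$, we get $u_n\to\xi^*$ and $b_n\to0$. The other two sequences have the same limit, because $\|v_n-u_n\|^2\le b_{n+1}$ and $\|\xi_n-u_n\|^2\le2\alpha^2b_n$. The solution $\xi^*$ was arbitrary, so it is unique. ∎

Theorem 3.2 contains [7, Theorem 3.6], which also assumes that $\{\lambda_n\}$ is non-increasing.

## 4. Examples of Stepsizes

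Keep Assumption 2.2 and the conditions on $\{\alpha_n\}$. The first family of stepsizes tested numerically in [7] is $\lambda_n=(n+2)^{-p}$ with $0<p\le1$. Since $\sum_{k=N}^{n-1}\lambda_k\ge\int_{N+2}^{n+2}t^{-p}\,dt$, estimate (3.3) gives

$$
\|u_n-\xi^*\|^2=
\begin{cases}
O\big(\exp(-\gamma n^{1-p}/(1-p))\big),&0<p<1,\\[2pt]
O(n^{-\gamma}),&p=1.
\end{cases}
$$

The derivation of (3.3) uses only the bound $M\lambda_n\le\delta$ for $n\ge N$. It therefore also covers a constant stepsize

$$0<\lambda\le\frac{\delta}{M}=\frac{1-6\alpha}{6(\gamma+2L_1+L_2)},$$

for which the convergence is R-linear: $\|u_n-\xi^*\|^2=O(e^{-\gamma\lambda n})$.

## References

[1] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, The Mathematics Student 63 (1994) 123–145.

[2] L.D. Popov, A modification of the Arrow–Hurwicz method for search of saddle points, Mathematical Notes of the Academy of Sciences of the USSR 28 (1980) 845–848.

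[3] S.I. Lyashko, V.V. Semenov, A new two-step proximal algorithm of solving the problem of equilibrium programming, in: B. Goldengorin (ed.), Optimization and Its Applications in Control and Data Sciences, Springer (2016), 315–325.

[4] P.D. Khanh, P.T. Vuong, Modified projection method for strongly pseudomonotone variational inequalities, Journal of Global Optimization 58 (2014) 341–350.

[5] D.V. Hieu, Convergence analysis of a new algorithm for strongly pseudomonotone equilibrium problems, Numerical Algorithms 77 (2018) 983–1001.

[6] D.V. Hieu, New inertial algorithm for a class of equilibrium problems, Numerical Algorithms, doi:10.1007/s11075-018-0532-0; arXiv:1710.06544.

[7] P. Yordsorn, H. ur Rehman, Modified Popov's extragradient-like method for solving a family of strongly pseudomonotone equilibrium problems in real Hilbert space, Thai Journal of Mathematics 22 (2) (2024) 463–483.

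[8] F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, Set-Valued Analysis 9 (2001) 3–11.

[9] J.J. Maulén, I. Fierro, J. Peypouquet, Inertial Krasnoselskii–Mann iterations, arXiv:2210.03791.
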